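# WHICH INTEGRAL KERNELS ALLOW DUAL INERTIA TO ACCELERATE BREGMAN ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inertial Bregman algorithms form their inertial and Halpern steps in the dual space. We determine when such steps can improve the exponent in the worst-case rate $O(1/N)$ of the squared residual for the split feasibility problem $A\phi\in Q$. The kernel is the integral functional on $L^2$ of an arbitrary closed strongly convex function $\psi$. We prove that an improvement is possible if and only if the Bregman distance of $\psi$ is symmetric up to a constant factor. For each kernel without this property, including the elastic net and the Fermi–Dirac entropy, we construct one system of linear inequalities and one starting point for which no choice of coefficients gives the rate $O(N^{-1-\varepsilon})$ for any $\varepsilon>0$. The coefficients may depend on the whole problem in any way. For each kernel with the property, an anchored multi-step inertial algorithm with random restarts attains an exponent larger than one in expectation.

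**Keywords.** Split feasibility problem, Bregman distance, multi-step inertial algorithm, lower complexity bound, symmetry coefficient.

2020 Mathematics Subject Classification: 47N10, 65Y20, 90C25.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point $\hat\phi$ with
$$\hat\phi\in C\quad\text{and}\quad A\hat\phi\in Q.\tag{1.1}$$
We write $\Theta$ for its solution set and put
$$h(\phi)=\tfrac12\operatorname{dist}(A\phi,Q)^2,\qquad \nabla h(\phi)=A^*(I-P_Q)A\phi .$$
The CQ algorithm of Byrne [6] is $\phi_{m+1}=P_C(\phi_m-\sigma_m\nabla h(\phi_m))$.

In [9], Hao and Zhao used the Bregman projection $\Pi_C^e$ of a strongly convex kernel $e$ and studied
$$\phi_{m+1}=\Pi^e_C\nabla e^*\big(\nabla e(\phi_m)-\sigma_m\nabla h(\phi_m)\big).\tag{1.2}$$
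Earlier, Lorenz, Schöpfer and Wenger [15] had treated iterations of this type with nonsmooth kernels. Their main example is the elastic net $\frac12\|\cdot\|_2^2+\|\cdot\|_1$, which gives the linearized Bregman method.

In [12], Jolaoso et al. combined Bregman projections with inertia and a Halpern step for variational inequalities. In [10], Hao and Zhao introduced the two-step inertial algorithm
$$\begin{cases}\varphi_m=\nabla e^*\big(\nabla e(\phi_m)+\varpi_m(\nabla e(\phi_{m-1})-\nabla e(\phi_m))+\tau_m(\nabla e(\phi_{m-2})-\nabla e(\phi_{m-1}))\big),\\ z_m=\Pi_C^e\nabla e^*\big(\nabla e(\varphi_m)-\sigma_m\nabla h(\varphi_m)\big),\\ \phi_{m+1}=\nabla e^*\big(\kappa_m\nabla e(\phi_1)+(1-\kappa_m)\nabla e(z_m)\big)\end{cases}\tag{1.3}$$
for the SFP, and gave strong convergence theorems for two stepsize rules. The inertial terms are meant to make the algorithm faster, but [10] contains no rate.

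All linear combinations in (1.3) are formed in the dual space. Suppose that $C=H_1$ and that the starting points coincide. Then the points at which $\nabla h$ is evaluated, relabelled as $\phi_0,\phi_1,\dots$, satisfy
$$\phi_m=\nabla e^*(y_m),\qquad y_m\in y_0+\operatorname{span}\{\nabla h(\phi_0),\dots,\nabla h(\phi_{m-1})\}.\tag{1.4}$$
We call any such sequence a *dual inertial sequence*. This class allows any number of inertial steps, coefficients of either sign, Halpern steps, restarts, and arbitrary stepsize rules or subspace searches.

Without inertia, (1.2) gives $h(\phi_N)=O(1/N)$. There are three known ways to obtain $O(1/N^2)$.

- If $e$ is quadratic, Nesterov's method has the form (1.4).
- If $Q$ is a point, one can accelerate the dual problem, as Huang, Ma and Goldfarb [11] did. Applying the method of Kim and Fessler [13] to that problem gives $h(\phi_N)=O(1/N^2)$ within the class (1.4).
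- For general $e$ and $Q$, Nesterov [19] and Auslender and Teboulle [3] evaluate the gradient at averages of primal points. Their methods leave the class (1.4).

In the other direction, Dragomir et al. [8] proved that $O(1/N)$ is optimal under relative smoothness, using a kernel built together with the objective. Aguirre and Ostrovskii [1] obtained such a bound for the entropy kernel. These bounds cover primal averaging as well, so they cannot hold in our setting, where $\nabla h$ is Lipschitz continuous and $e$ is strongly convex. For the Euclidean kernel, stepsizes alone give partial acceleration [2], and lower bounds are known for gradient descent and the heavy-ball method with predetermined parameters [16, 17].

In this paper we answer the following question for every strongly convex integral kernel $e(\phi)=\int_0^1\psi(\phi(r))\,dr$: *can some method of the form (1.4) achieve a worst-case exponent larger than one?* Let $K(\psi)\in[1,\infty]$ be the supremum of the ratio between the two Bregman distances of a pair of points, and let $\theta^*(\psi)$ be the best exponent. We prove that
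$$\theta^*(\psi)>1\iff K(\psi)<\infty .$$
The main part is the lower bound. It applies to each given kernel, uses only linear inequalities, and places no restriction on how the coefficients are chosen.

Section 2 contains the definitions and two lemmas. Section 3 proves the lower bound. Section 4 gives the accelerated algorithm and the characterization.

## 2. Preliminaries

Let $e$ be a proper, lower semicontinuous, $1$-strongly convex function on a real Hilbert space. Its conjugate $e^*$ is finite and has a $1$-Lipschitz gradient. Put
$$B_{e^*}(p,q)=e^*(p)-e^*(q)-\langle\nabla e^*(q),p-q\rangle,\qquad G_e(z,y)=e(z)-\langle y,z\rangle+e^*(y).$$
We use the standard inequalities (see [5])
$$B_{e^*}(p,q)\ge\tfrac12\|\nabla e^*(p)-\nabla e^*(q)\|^2,\qquad G_e(z,y)\ge\tfrac12\|z-\nabla e^*(y)\|^2.\tag{2.1}$$
Since $h$ is convex and $\nabla h$ is $\|A\|^2$-Lipschitz, all $\phi,\phi',u\in H_1$ satisfy
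$$\langle\nabla h(\phi),\phi'-u\rangle\ge h(\phi')-h(u)-\tfrac12\|A\|^2\|\phi'-\phi\|^2.\tag{2.2}$$

**Definition 2.1.** The *asymmetry* $K(e)$ is the least $K\ge1$ such that $B_{e^*}(p,q)\le KB_{e^*}(q,p)$ for all $p,q$. If there is no such $K$, then $K(e)=\infty$.

For a Legendre function, $1/K(e)$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [4], who used it to enlarge the admissible stepsize.

**Lemma 2.2.** *Let $\psi$ be proper, lower semicontinuous and $1$-strongly convex on a Hilbert space $E$. Let $\Lambda\ge1$ and $K(\psi)>4\Lambda$. Then there are $p,\xi\in E$ and $b>0$ such that the continuous, odd, nondecreasing function*
$$g(s)=b^{-1}\langle\xi,\nabla\psi^*(p+s\xi)-\nabla\psi^*(p-s\xi)\rangle$$
*satisfies $g(2)=1$ and $g(1)<1/\Lambda$.*

*Proof.* Choose $p,\xi$ with $B_{\psi^*}(p+2\xi,p-2\xi)>4\Lambda B_{\psi^*}(p-2\xi,p+2\xi)$. Put $F(s)=\psi^*(p+s\xi)$ and $b=F'(2)-F'(-2)$. Then
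$$4b\ge\int_{-2}^2(2-s)F''(s)\,ds>4\Lambda\int_{-2}^2(2+s)F''(s)\,ds\ge4\Lambda\big(F'(1)-F'(-1)\big)\ge0.\qquad\square$$

For $1\le\theta\le5/4$ and $|u|<1$, write
$$(1-u)^{1/2}=1-\sum_{j\ge1}w_ju^j,\qquad(1-u)^\theta=1-\theta u+\sum_{j\ge2}b_ju^j,\qquad(1-u)^{-\theta}=\sum_{j\ge0}c_ju^j.\tag{2.3}$$
All $w_j,b_j,c_j$ are nonnegative.

**Lemma 2.3.** *Let $0<q<1$, $1\le\theta\le5/4$, and $(1-q\zeta)^\theta(1-q/\zeta)^{1/2}=\sum_{j\in\mathbb Z}\alpha_j\zeta^j$ for $|\zeta|=1$. Then $\alpha_1\le-q$, $\alpha_{-j}<0$ for $j\ge1$, and*
$$0\le\alpha_j\le30(\theta-1)|\alpha_{-j}|\qquad(j\ge2).$$

*Proof.* We have $\alpha_1=-\theta q-\sum_{l\ge1}w_lb_{l+1}q^{2l+1}\le-q$. Euler's beta integral gives
$$w_j=\frac1\pi\int_0^1u^{j-3/2}(1-u)^{1/2}du,\qquad b_j=\frac{\sin\pi(\theta-1)}\pi\int_0^1u^{j-1-\theta}(1-u)^\theta du .$$
Put $\chi(u)=(1-u)^{1/2}(1-q^2u)^\theta$. Multiplying the two series, we obtain
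$$\alpha_{-j}=-\frac{q^j}\pi\int_0^1u^{j-3/2}\chi(u)\,du\qquad(j\ge1),$$
$$\alpha_j=\frac{q^j\sin\pi(\theta-1)}\pi\int_0^1u^{j-1-\theta}(1-u)^\theta(1-q^2u)^{1/2}du\qquad(j\ge2).$$
The last integrand is at most $u^{-3/4}u^{j-3/2}\chi(u)$. Hence $\alpha_j/|\alpha_{-j}|$ is at most $\pi(\theta-1)$ times the mean of $u^{-3/4}$ under the density proportional to $u^{j-3/2}\chi(u)$.

By Chebyshev's integral inequality, this mean is nonincreasing in $j$. Since $(1-u)^2\le\chi(u)\le1$, its value at $j=2$ is at most $\frac43\cdot\frac{105}{16}<9$. Finally, $9\pi<30$. $\square$

## 3. Main Results: A LOWER BOUND FOR ALL DUAL INERTIAL SEQUENCES

We work under the following assumptions.

(A1) $E$ is a separable real Hilbert space, $\psi:E\to(-\infty,+\infty]$ is proper, lower semicontinuous and $1$-strongly convex, $H_1=L^2(0,1;E)$, and $e(\phi)=\int_0^1\psi(\phi(r))\,dr$.

(A2) $C=H_1$ and $A\ne0$.

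(A3) $\Theta\cap\operatorname{dom}e\ne\emptyset$.

Under (A1), $e^*$ is the integral functional of $\psi^*$. Thus $\nabla e^*$ acts pointwise and $K(e)\le K(\psi)$.

**Theorem 3.1.** *Assume (A1). Let $n\ge2$ be an integer with $K(\psi)>2^{21}n^2$, and put $\varepsilon=31/\log_2n$. Then there are an SFP satisfying (A2) and (A3), with $Q$ defined by countably many linear inequalities, a constant function $y_0$, and $c>0$ with the following property. For every dual inertial sequence starting from $y_0$, every $N\ge1$, and every $\phi$ in the affine hull of $\phi_0,\dots,\phi_N$,*
$$\operatorname{dist}(A\phi,Q)^2\ge cN^{-1-\varepsilon}.$$

As in the classical construction of Nemirovsky and Yudin [18], we order a chain of constraints by small offsets, so that they are discovered one at a time. We then attach two further chains, called *guards*, to each constraint, and repeat this recursively. Reducing a constraint through the dual variable raises at least one of its guards. The large guard blocks large reductions. The function $g$ of Lemma 2.2 makes the small guard react first, so that it blocks small reductions.

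**Construction 3.2.** Put
$$\delta=\frac1{512(n+2)^2},\qquad\rho=(n+2)\delta,\qquad\mu_\ell=(64(n+1))^{-\ell}.$$
Lemma 2.2 applies with $\Lambda=256/\delta$, since $4\Lambda\le2^{21}n^2$. It gives $p,\xi,b$ and $g$ with
$$g(1)<\delta/256,\qquad g(2)=1.\tag{3.1}$$
Let $y_0\equiv p$. We build one finite block for each integer $d\ge1$.

*The tree.* A chain of depth $\ell\le d$ consists of $n+1$ nodes, in positions $0,\dots,n$. Chains of depth $d+1$ are empty. Each chain $\beta$ has an amplitude $a_\beta$. For a node $v$, we write $\ell(v)$ and $a_v$ for the depth and amplitude of its chain, and $j(v)$ for its position.

There is one chain of depth $1$, the root, with amplitude $128^{-d}$. Each node $v$ has two guards $v^+$ and $v^-$. These are chains of depth $\ell(v)+1$, with parameters
$$a_{v^+}=128a_v,\quad\lambda_{v^+}=1,\qquad a_{v^-}=\frac{a_v}{n+2},\quad\lambda_{v^-}=4 .$$
Their nodes are the children of $v$. All amplitudes are at most $1$. We write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$, and define
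$$\operatorname{rank}v=1+\sum_{w\preceq v}j(w)\,n^{d-\ell(w)} .$$

*The coordinates.* To each guard $\beta$ of a node $v$ assign two intervals $I_\beta,J_\beta$, each of length $\mu_{\ell(v)}a_\beta/\lambda_\beta$. The total length used by block $d$ is at most
$$2\cdot128^{-d}\sum_{\ell=1}^d(129/64)^\ell\le2^{-d}.$$
So the intervals of all blocks can be placed disjointly in $(0,1)$. Let $\bar\phi_I$ denote the mean of $\phi$ over $I$, and set
$$P_\beta(\phi)=\frac{a_\beta}{b}\langle\xi,\bar\phi_{I_\beta}-\bar\phi_{J_\beta}\rangle,\qquad P_{\rm root}=\tfrac14\,128^{-d}.$$
For a node $v$ in a chain $\gamma$, define
$$x_v(\phi)=4P_\gamma-P_{v^+}-P_{v^-}.\tag{3.2}$$

*The constraints.* Let $T=2\cdot32^d$. Let $Y_d$ be the space of pairs $(x,t)$, where $x=(x_v)$ is a real vector indexed by the nodes and $t\in\mathbb R$, with
$$\|(x,t)\|^2=\sum_vW_vx_v^2+Wt^2,\qquad W_v=\frac{\mu_{\ell(v)}}{a_v},\qquad W=\frac{\delta\mu_d}{4T^2}.$$
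The polyhedron $R_d\subset Y_d$ is defined by the following two constraints for each node $v$:
$$u_v(x):=\sum_{w\preceq v}\big(|x_w|-(j(w)+1)\delta a_w\big)\le t,\tag{3.3}$$
$$T\big(2\cdot32^{-\ell(v)}|x_v|-1\big)\le t.\tag{3.4}$$
Put $A_d\phi=(x(\phi)-x(0),0)$ and $Q_d=R_d-(x(0),0)$. Finally, let $H_2$ be the Hilbert sum of the spaces $Y_d$, let $A=(A_d)_d$, and let $Q=H_2\cap\prod_dQ_d$.

For $r\in Y_d$ with node coordinates $r_v$, we use the notation
$$f_v=-\frac{r_v}{ba_v},\qquad S_\beta=\frac1{16(n+1)}\sum_{w\in\beta}f_w .$$

**Lemma 3.3.** *The operator $A$ is bounded and (A3) holds. If $\phi=\nabla e^*(y_0+A^*r)$, then in each block*
$$P_\beta(\phi)=a_\beta\,g\big(\lambda_\beta(f_v-S_\beta)\big)\qquad(\beta=v^\pm).\tag{3.5}$$

*Proof.* By (3.2),
$$\langle r,A_d\phi\rangle=b\sum_v\sum_{\beta=v^\pm}\mu_{\ell(v)}(f_v-S_\beta)P_\beta(\phi).$$
Hence $A_d^*r$ equals $\lambda_\beta(f_v-S_\beta)\xi$ on $I_\beta$, equals the opposite vector on $J_\beta$, and vanishes outside the intervals of the block. This gives (3.5).

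The Cauchy–Schwarz inequality gives $\mu_\ell S_\beta^2\le\frac14\mu_{\ell+1}\sum_{w\in\beta}f_w^2$. Therefore
$$\|A_d^*r\|^2\le16\|\xi\|^2\sum_v\sum_{\beta=v^\pm}\mu_{\ell(v)}a_\beta(f_v^2+S_\beta^2)\le2080\|\xi\|^2\sum_v\mu_{\ell(v)}a_vf_v^2\le\frac{2080\|\xi\|^2}{b^2}\|r\|^2 .$$
Different blocks use disjoint intervals, so $A$ is bounded.

Suppose that $\beta=v^+$ and that the path from the root to $v$ passes only through guards of type $+$. Choose $s_\beta\in[0,2]$ with $g(s_\beta)=4^{\ell(v)-1}128^{-\ell(v)}$. For all other guards put $s_\beta=0$. Let $y^*$ equal $p+s_\beta\xi$ on $I_\beta$, $p-s_\beta\xi$ on $J_\beta$, and $p$ elsewhere. Then $z=\nabla e^*(y^*)\in\operatorname{dom}e$.

We have $P_\beta(z)=4^{\ell(v)-1}128^{-d}$ for guards of the first kind and $P_\beta(z)=0$ for the others. Thus $x(z)=0$ in every block. Since $(0,0)\in R_d$, we get $Az\in Q$. $\square$

In particular $Q\neq\emptyset$, and $P_Q$ acts blockwise.

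For the next three lemmas, fix a block and an integer $k\ge0$. Call a node *hidden* if its rank exceeds $k$. Let $\phi=\nabla e^*(y_0+A^*r)$, where $r_v=0$ at all hidden nodes, and put $x=x(\phi)$. Descendants of hidden nodes are hidden, so (3.5) gives
$$P_{v^+}=P_{v^-}=0\quad\text{and}\quad x_v=4P_\gamma\qquad\text{for every hidden }v\in\gamma.\tag{3.6}$$
Let $(x',t)$ be the projection of $(x,0)$ onto $R_d$. Then
$$t\ge0,\qquad|x'_v|\le|x_v|,\qquad|x_v-x'_v|\le\frac{\delta a_v}4\cdot\frac tT.\tag{3.7}$$
The second inequality holds because decreasing the absolute value of a node coordinate preserves membership in $R_d$. For the other two, expand (3.3) and (3.4) into linear inequalities. Their Lagrange multipliers are nonnegative and sum to $Wt$. Each coefficient of $x_v$ has absolute value at most $T$, so $W_v|x_v-x'_v|\le TWt$.

**Lemma 3.4.** *The constraint (3.4) of a hidden node is inactive at $(x',t)$.*

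*Proof.* Put $D_v=a_vg(|f_v|/2)$ and
$$X=\max_v\frac{|x_v|}{32^{\ell(v)}},\qquad D=\max_v\frac{D_v}{32^{\ell(v)}},\qquad P=\max_{v,\pm}\frac{|P_{v^\pm}|}{32^{\ell(v)}} .$$
First we show that $D\le P/128$. Suppose that $D>0$ and that $v$ attains the maximum defining $D$. If $|S_{v^+}|\ge|f_v|/2$, then some $w\in v^+$ has $|f_w|\ge|f_v|$. This gives $D_w\ge128D_v$, contrary to maximality. So $|f_v-S_{v^+}|\ge|f_v|/2$, and (3.5) gives $|P_{v^+}|\ge128D_v$.

Next, every node $v$ satisfies
$$|P_{v^\pm}|\le|P_{v^+}+P_{v^-}|+32^{\ell(v)+1}D.\tag{3.8}$$
This is clear unless $P_{v^+}P_{v^-}<0$. In that case $f_v$ lies strictly between $S_{v^+}$ and $S_{v^-}$. Let $\beta$ be the guard with the larger $|S_\beta|$. Then
$$\lambda_\beta|f_v-S_\beta|\le8|S_\beta|\le\tfrac12\max_{w\in\beta}|f_w|.$$
So $|P_\beta|\le\max_{w\in\beta}D_w$, and (3.8) follows.

For $v\in\gamma$ we have $32^{-\ell(v)}|4P_\gamma|\le(4P+1)/32$, also when $\gamma$ is the root. By (3.2) and (3.8),
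$$P\le X+\frac{4P+1}{32}+\frac P4,\qquad\text{so}\qquad P\le2X+\frac1{16}.$$
By (3.6), every hidden node therefore satisfies $32^{-\ell(v)}|x_v|\le X/4+1/16$.

Suppose that (3.4) is active at a hidden node $v$, and put $X'=32^{-\ell(v)}|x'_v|$. Then $X'=\max_w32^{-\ell(w)}|x'_w|$ and $t=T(2X'-1)$. From (3.7) we get $X'\ge1/2$ and $X\le2X'$. Hence $X'\le X'/2+1/16$, a contradiction. $\square$

For a guard $\beta$ of a node $v$, let $\eta_\beta=t-u_v(x')\ge0$. If $t\le T$, then (3.3) and (3.7) give
$$|x_w|\le\eta_\beta+\rho a_\beta,\qquad\eta_{w^\pm}\le\eta_\beta+\rho a_\beta\qquad(w\in\beta).\tag{3.9}$$

**Lemma 3.5.** *Suppose that $t\le T$. If a guard $\beta$ satisfies $4|P_\beta|+2\eta_\beta\le a_\beta$, then $|S_\beta|\le1/4$.*

*Proof.* We prove the one-sided implication
$$4P_\beta\ge2\eta_\beta-a_\beta\ \Longrightarrow\ S_\beta\ge-\tfrac14.\tag{3.10}$$
Since $g$ is odd, the same argument applies with all signs reversed, and the two implications give the lemma.

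We use downward induction on the depth. For an empty chain, $S_\beta=0$. Otherwise let $w\in\beta$, $a=a_\beta$ and $\eta=\eta_{w^\pm}$. By (3.2), (3.9) and the hypothesis of (3.10),
$$P_{w^+}+P_{w^-}=4P_\beta-x_w\ge\eta_\beta-a-\rho a\ge\eta-2a .$$

*Case 1.* $P_{w^-}>\eta/2$. The induction hypothesis gives $S_{w^-}\ge-1/4$. Since $P_{w^-}>0$, (3.5) gives $f_w>S_{w^-}\ge-1/4$.

*Case 2.* $P_{w^-}\le\eta/2$. Then $4P_{w^+}\ge2\eta-8a\ge2\eta-a_{w^+}$, so $S_{w^+}\ge-1/4$. Moreover,
$$g(f_w-S_{w^+})=\frac{P_{w^+}}{128a}>-1=g(-2).$$
Hence $f_w>-9/4$.

In both cases $f_w>-9/4$. Summing over $w\in\beta$ gives $S_\beta\ge-9/64$. $\square$

**Lemma 3.6.** *If $\operatorname{rank}v\ge k+2$, then $x'_v=x_v$.*

*Proof.* The coordinate $x_v$ occurs only in constraints of $v$ and of its descendants, and these nodes all have rank at least $k+2$. By Lemma 3.4, it suffices to show that (3.3) is inactive at every node of rank at least $k+2$. Suppose that $u_v(x')=t$ for such a node $v$.

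Put $X'=\max_w32^{-\ell(w)}|x'_w|$. Then $T(2X'-1)\le t=u_v(x')\le TX'$. Hence $X'\le1$ and $t\le T$.

Suppose that $j(v)=0$. Then $v$ is not in the root, because its rank exceeds $1$. Its parent has the same rank and is hidden, so $x_v=x'_v=0$ by (3.6) and (3.7). The parent then violates (3.3). Thus $j(v)\ge1$.

Let $w$ be the node preceding $v$ in its chain. Put $a=a_v$ and $\Delta=|x'_v|-|x'_w|$. Then
$$\eta:=\eta_{w^\pm}=u_v(x')-u_w(x')=\Delta-\delta a\ge0 .$$
By (3.2), (3.6) and (3.7),
$$|P_{w^+}|+|P_{w^-}|\ge|x_v-x_w|\ge\Delta-\tfrac14\delta a\ge\tfrac34\Delta>0.\tag{3.11}$$
So $w$ is not hidden. This forces $\ell(v)<d$, since otherwise $\operatorname{rank}w=\operatorname{rank}v-1>k$.

The last node of each guard of $w$ has the same rank as $v$, so it is hidden. Put $a^-=a_{w^-}=512\rho a$. Applying (3.6) and (3.9) to these two nodes, we get
$$4|P_{w^-}|\le\eta+\rho a^-=\Delta,\qquad4|P_{w^+}|\le\eta+128\rho a\le\Delta+\tfrac14a^-.\tag{3.12}$$
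From (3.11) and (3.12),
$$|P_{w^+}|\ge\tfrac12\Delta,\qquad\Delta\le\tfrac14a^-.$$
Thus both guards $\beta=w^\pm$ satisfy $4|P_\beta|+2\eta\le3\Delta+\frac14a^-\le a^-\le a_\beta$. Lemma 3.5 gives $|S_{w^\pm}|\le1/4$.

Now (3.5) and (3.1) give
$$|g(f_w-S_{w^+})|=\frac{|P_{w^+}|}{128a}\ge\frac\delta{256}>g(1).$$
Hence $|f_w-S_{w^+}|>1$, and so $|f_w-S_{w^-}|>1/2$. Since $\lambda_{w^-}=4$, it follows that $|P_{w^-}|\ge a^-g(2)\ge4\Delta$. This contradicts (3.12). $\square$

*Proof of Theorem 3.1.* We claim that $y_m=y_0+A^*r_m$, where $r_m$ vanishes at all nodes of rank greater than $m$ in every block. This holds for $m=0$. If it holds up to $m$, then Lemma 3.6 shows that $(I-P_Q)A\phi_i$ vanishes at all nodes of rank greater than $m+1$, for every $i\le m$. The claim for $m+1$ follows from (1.4).

Given $N$, choose $d\ge1$ with $N\le n^d\le nN$. Let $v$ be the last node of the root of block $d$, and put $a=128^{-d}$. Since $\operatorname{rank}v=n^d+1>N$, (3.6) gives $x_v(\phi_m)=a$ for all $m\le N$. Hence $x_v(\phi)=a$ on the affine hull of these points.

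By (3.3), every $(x'',t'')\in R_d$ satisfies $|a-x''_v|+|t''|\ge a/2$. Since $W\le W_v$,
$$\operatorname{dist}(A\phi,Q)^2\ge\frac{Wa^2}8=\frac\delta{128}\big(2^{30}(n+1)\big)^{-d}\ge\frac\delta{128}(2^{31}n)^{-d}\ge\frac\delta{128}(nN)^{-1-\varepsilon}.\qquad\square$$

**Corollary 3.7.** *Assume (A1) and $K(\psi)=\infty$. Then there are an SFP satisfying (A2) and (A3), with $Q$ defined by countably many linear inequalities, and a point $y_0\in H_1$ with the following property. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that every dual inertial sequence starting from $y_0$ satisfies $\operatorname{dist}(A\phi_N,Q)^2\ge c_\varepsilon N^{-1-\varepsilon}$ for all $N\geq1$.*

*Proof.* Construction 3.2 is available for every $n\ge2$, with vectors $p_n,\xi_n$. Choose disjoint intervals $U_n\subset(0,1)$ with $\sum_n|U_n|(\|p_n\|+2\|\xi_n\|)^2<\infty$. Move the $n$th problem to $U_n$ by an affine change of variable. Multiply its operator and its set by the same positive number, so that the operator has norm at most $1$. Now take the Hilbert sum of these problems.

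The functions $y_0$ and $y^*$, extended by zero, belong to $H_1$, so (A3) holds. The rescalings do not affect which coordinates of a residual vanish. The preceding proof therefore applies to each $n$ separately, and $31/\log_2n\to0$. $\square$

**Remark 3.8.** The following kernels have $K(\psi)=\infty$.

(i) The elastic net $\psi(s)=\frac12s^2+|s|$. For $r>0$ we have $B_{\psi^*}(0,1+r)=r+r^2/2$ and $B_{\psi^*}(1+r,0)=r^2/2$. In Lemma 2.2 one can take $p=0$ and $\xi=1$, so the lower bound holds from the usual starting point $y_0=0$.

(ii) Every $\psi$ on $\mathbb R$ as in (A1) whose domain is neither a point nor all of $\mathbb R$. After a reflection, $(\psi^*)'$ is nonconstant and bounded above. Fix $q$ at which it is below its supremum. As $s\to\infty$, $B_{\psi^*}(s,q)$ grows linearly, while $B_{\psi^*}(q,s)=o(s)$. This covers the Fermi–Dirac entropy and the quadratic kernel restricted to a half-line or a bounded interval.

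Theorem 3.1 also applies to smooth kernels of the kind assumed in [10]. For the Huber smoothing of the elastic net, $(\psi^*)''$ equals $1/\kappa$ on $(-1,1)$ and $1$ outside, where $\kappa\ge1$. Taking $r=\kappa^{-1/2}$ in (i) gives $K(\psi)\ge\frac25\sqrt\kappa$.

## 4. Main Results: A MULTI-STEP INERTIAL ALGORITHM AND THE CHARACTERIZATION

We now show that finite asymmetry is sufficient for acceleration. Until Definition 4.4, $e$ may be any proper, lower semicontinuous, $1$-strongly convex function on a Hilbert space $H_1$. We keep (A2) and (A3).

**Algorithm 4.1.** *(anchored multi-step inertial Bregman algorithm)* Put
$$\theta=1+\frac1{30K(e)},\qquad\sigma=\frac1{2\|A\|^2},$$
with $\theta=1$ if $K(e)=\infty$. Let $c_j$ be given by (2.3). Choose $\hat y_0\in H_1$ and put $\hat\phi_0=\nabla e^*(\hat y_0)$.

**Stage $i\ge1$.** Put $\nu=2^{-i}$, $q=1-\nu$ and $y_0=\hat y_{i-1}$. Draw $M_i$ uniformly from $\{1,\dots,2^{i+3}\}$, independently of the earlier stages. For $m=0,\dots,M_i-1$, compute
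$$\begin{cases}\phi_m=\nabla e^*(y_m),\\ y_{m+1}=y_0-\sigma\sum_{j=0}^mc_jq^j\nabla h(\phi_{m-j}).\end{cases}\tag{4.1}$$
Set $\hat y_i=y_{M_i}$ and $\hat\phi_i=\nabla e^*(\hat y_i)$.

**Remark 4.2.** By (2.3), the update can be written as
$$y_{m+1}=y_0+\theta q(y_m-y_0)-\sum_{j=2}^{m}b_jq^j(y_{m+1-j}-y_0)-\sigma\nabla h(\phi_m).$$
For $\theta=1$ this is the Halpern-type step $y_{m+1}=\nu y_0+(1-\nu)y_m-\sigma\nabla h(\phi_m)$. For $\theta>1$ every earlier iterate of the stage contributes an inertial term.

**Theorem 4.3.** *For every $z\in\Theta\cap\operatorname{dom}e$ and $i\ge0$, Algorithm 4.1 satisfies*
$$\mathbb E\operatorname{dist}(A\hat\phi_i,Q)^2\le6\|A\|^2G_e(z,\hat y_0)\,2^{-i\theta}.$$
*The first $i$ stages use at most $2^{i+4}-16$ evaluations of $\nabla h$.*

The proof uses a multiplier in the manner of Zames and Falb [20], a technique applied to optimization algorithms in [14]. Some coefficients of our multiplier have the wrong sign for that theory, and the bound on the asymmetry compensates for them.

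*Proof.* Fix a stage and let $M=2^{i+3}=8/\nu$. For the analysis, run (4.1) for $M$ steps. Put $d_m=\nabla h(\phi_{m-1})$ for $1\le m\le M$, and $d_m=0$ for all other integers $m$. Extend the sequences to $m\in\mathbb Z$ by
$$\tilde y_m=y_m-y_0=-\sigma\sum_{j\ge0}c_jq^jd_{m-j},\qquad\phi_m=\nabla e^*(y_m),\qquad\tilde\phi_m=\phi_m-\phi_0.\tag{4.2}$$
Both $\tilde y_m$ and $\tilde\phi_m$ vanish for $m\le0$ and decay geometrically as $m\to\infty$. Hence all sums below converge absolutely.

First we estimate the terms involving the kernel. Put $\mathcal B_j=\sum_mB_{e^*}(y_{m-j},y_m)$. Summing the identity
$$B_{e^*}(y_{m-j},y_m)=B_{e^*}(y_{m-j},y_0)-B_{e^*}(y_m,y_0)+\langle\tilde\phi_m,\tilde y_m-\tilde y_{m-j}\rangle$$
gives $\mathcal B_j=\sum_m\langle\tilde\phi_m,\tilde y_m-\tilde y_{m-j}\rangle$. The coefficients in Lemma 2.3 satisfy $\sum_j\alpha_j=\nu^{\theta+1/2}$. Therefore
$$\Sigma:=\sum_{m,j}\alpha_j\langle\tilde\phi_m,\tilde y_{m-j}\rangle=\nu^{\theta+1/2}\sum_m\langle\tilde\phi_m,\tilde y_m\rangle-\sum_{j\ne0}\alpha_j\mathcal B_j .$$
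If $K(e)<\infty$, then $\mathcal B_j\le K(e)\mathcal B_{-j}$. So Lemma 2.3 gives $\alpha_j\mathcal B_j+\alpha_{-j}\mathcal B_{-j}\le0$ for $j\ge2$. The same holds if $K(e)=\infty$, because then $\alpha_j=0$ for $j\ge2$. Also $\alpha_{-1}<0$ and $\alpha_1\le-1/2$. By (2.1) and the monotonicity of $\nabla e^*$,
$$\Sigma\ge\nu^{\theta+1/2}\sum_{m=1}^M\langle\tilde\phi_m,\tilde y_m\rangle+\frac14\sum_{m=1}^M\|\phi_m-\phi_{m-1}\|^2.\tag{4.3}$$
On the other hand, the factor $(1-q\zeta)^\theta$ inverts the convolution in (4.2). Hence
$$\Sigma=-\sigma\sum_{m=1}^M\Big\langle d_m,\ \tilde\phi_m-\sum_{j=1}^{m-1}w_jq^j\tilde\phi_{m-j}\Big\rangle.\tag{4.4}$$

Next we introduce the solution $z$. The numbers $\nu^\theta c_jq^j$ form a probability distribution on $j\ge0$ with mean $\theta q/\nu$. Put $\pi_m=\nu^\theta\sum_{j=0}^{M-m}c_jq^j$. Then
$$\sum_{m=1}^M(1-\pi_m)\le\frac\theta\nu,\qquad\nu^\theta\sum_{m=1}^M\tilde y_m=-\sigma\sum_{m=1}^M\pi_md_m.\tag{4.5}$$
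Define
$$v_m=\phi_0+\sum_{j=1}^{m-1}w_jq^j\tilde\phi_{m-j}+\nu^{1/2}\pi_m(z-\phi_0).$$
Combining (4.3), (4.4) and the identity in (4.5), we obtain
$$\sigma\sum_{m=1}^M\langle d_m,\phi_m-v_m\rangle+\nu^{\theta+1/2}\sum_{m=1}^M\langle\tilde y_m,\phi_m-z\rangle+\frac14\sum_{m=1}^M\|\phi_m-\phi_{m-1}\|^2\le0 .$$
Apply (2.2) to the first sum, and note that $\sigma\|A\|^2/2=1/4$. In the second sum, convexity of $e^*$ gives $\langle\tilde y_m,\phi_m-z\rangle\ge G_e(z,y_m)-G_e(z,y_0)$. Thus
$$\sigma\sum_{m=1}^M\big(h(\phi_m)-h(v_m)\big)+\nu^{\theta+1/2}\sum_{m=1}^M\big(G_e(z,y_m)-G_e(z,y_0)\big)\le0.\tag{4.6}$$

Since $\sum_{j\ge1}w_jq^j=1-\nu^{1/2}$, the point $v_m$ is a convex combination of $\phi_0,\dots,\phi_{m-1}$ and $z$. The weight of $\phi_0$ is $\sum_{j\ge m}w_jq^j+\nu^{1/2}(1-\pi_m)$. By (4.5), the sum of these weights over $m$ is at most
$$\sum_{j\ge1}jw_jq^j+\theta\nu^{-1/2}=\Big(\frac q2+\theta\Big)\nu^{-1/2}\le2\nu^{-1/2}.$$
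As $h$ is convex and nonnegative and $h(z)=0$,
$$\sum_{m=1}^Mh(v_m)\le(1-\nu^{1/2})\sum_{m=1}^Mh(\phi_m)+2\nu^{-1/2}h(\phi_0).$$
Substitute this into (4.6) and divide by $M\nu^{\theta+1/2}$. Since $M\nu=8$,
$$\frac1M\sum_{m=1}^M\Big(\sigma\nu^{-\theta}h(\phi_m)+G_e(z,y_m)\Big)\le\frac14\sigma\nu^{-\theta}h(\phi_0)+G_e(z,y_0).$$

Because $1/4\le2^{-\theta}$, the expectation of $\sigma2^{i\theta}h(\hat\phi_i)+G_e(z,\hat y_i)$ is nonincreasing in $i$. By (2.1), $h(\hat\phi_0)\le\|A\|^2G_e(z,\hat y_0)$, so the initial value is at most $\frac32G_e(z,\hat y_0)$. This proves the estimate. The number of gradient evaluations is at most $\sum_{l=1}^i2^{l+3}=2^{i+4}-16$. $\square$

**Definition 4.4.** Under (A1), let $\theta^*(\psi)$ be the supremum of the numbers $\theta$ for which there is a constant $c$ with the following property. For every SFP satisfying (A2) and (A3), every $y_0\in H_1$, every $z\in\Theta\cap\operatorname{dom}e$ and every $N\ge1$, some dual inertial sequence starting from $y_0$ satisfies
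$$\operatorname{dist}(A\phi_N,Q)^2\le c\,\|A\|^2G_e(z,y_0)\,N^{-\theta}.$$

**Theorem 4.5.** *Assume (A1) and put $K=K(\psi)$. Then $\theta^*(\psi)>1$ if and only if $K<\infty$. More precisely:*

(i) *if $K=\infty$, then $\theta^*(\psi)=1$;*

(ii) *if $K<\infty$, then $\theta^*(\psi)\ge1+\dfrac1{30K}$;*

(iii) *if $2^{46}<K<\infty$, then $\theta^*(\psi)\le1+\dfrac{124}{\log_2K}$.*

*Proof.* Given $N$, take the largest $i\ge0$ with $2^{i+4}-16\le N$. Then $2^{-i}\le32/N$. Some realization of Algorithm 4.1 satisfies the bound of Theorem 4.3 at stage $i$. Its iterates, with $\hat\phi_i$ repeated up to index $N$, form a dual inertial sequence. Since $K(e)\le K$, this proves (ii), and also $\theta^*(\psi)\ge1$ in all cases.

Theorem 3.1 gives $\theta^*(\psi)\le1+31/\log_2n$ whenever $n\geq2$ and $K>2^{21}n^2$. Letting $n\to\infty$ proves (i). Taking $n=\lceil K^{1/4}\rceil$ proves (iii). $\square$

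**Remark 4.6.** The asymmetry is finite when $\nabla\psi$ is Lipschitz continuous. It is also finite for $\psi(s)=\frac12s^2+|s|^p$ with $1<p<\infty$, by homogeneity of the two terms. For finite $K$, the bounds (ii) and (iii) do not determine the exact value of $\theta^*(\psi)$.

**Remark 4.7.** A general set $C$ can be included in Theorem 4.3 by replacing $A$ with $\phi\mapsto(\phi,A\phi)$ and $Q$ with $C\times Q$. The lower bounds already hold for $C=H_1$. Thus, for an integral kernel with $K(\psi)=\infty$, no further dual inertial terms or stepsize rules can improve the worst-case exponent of (1.2). An improvement requires an operation outside (1.4), such as evaluating the gradient at primal averages as in [3, 19].
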